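# An Approximation Scheme for Buffered Routing with Slightly Relaxed Load, Fanout and Slew Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Before a design can be timed, its large nets must be routed and buffered so that no driver is overloaded and no transition is too slow. Alpert, Kahng, Liu, Măndoiu and Zelikovsky modeled this task as the minimum-buffered routing problem (MBRP), in which there is one buffer type, load stands in for slew, and buffer count stands in for area. For typical buffers they obtained approximation factors slightly above 2 (non-inverting) and 4 (inverting), and they showed that beating 2 is NP-hard.

We show that this barrier disappears under an arbitrarily small tolerance in the limits, even without the two proxies. We work in the rectilinear plane without obstacles. Our algorithms are randomized, and their cost bounds hold in expectation. For fixed accuracy they run in time polynomial in the input size and in the diameter of the net, measured in stage lengths.

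- For any fixed library of buffers and inverters satisfying mild drivability conditions, we compute a polarity-correct buffered routing whose wire and buffer area is at most $1+\varepsilon$ times the optimum. The limits on load, fanout and Elmore-based slew (with fixed input slew) are exceeded by a factor of at most $1+\varepsilon$. All instances of MBRP are covered.
- For every such net, the same cost bound holds with no violation for all but an $\varepsilon$ fraction of the factors in $[1,2]$ by which the limits may be scaled.
- For inverting MBRP with an exact load bound $C_U$ and inverter capacitance $C_b$, we obtain asymptotic factor $2+\varepsilon+O(C_b/C_U)$. For $C_b=0$, asymptotic factors below 2 for inverters and below $3/2$ for buffers are NP-hard.

## I. INTRODUCTION

A net with thousands of sinks has to be divided into stages, each small enough for its driver. For a non-critical net the aim is to do this with the least area. Alpert et al. [1] made the task tractable by three simplifications: they bounded lumped load in place of slew, counted buffers in place of wire and buffer area, and allowed a single buffer type. They left open the treatment of several types, the treatment of simultaneous load and fanout bounds, and the gap between 2 and 4 for inverters.

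Their hardness proof distinguishes one stage from two, and it relies on an exact comparison of a Steiner tree length with the load bound. It does not say how much area must be wasted on a net with hundreds of buffers, or when the limits carry a small margin. We study these questions for the problem that MBRP simplifies:

**Minimum-Area Buffered Routing:** Given a net and a library of buffers and inverters, choose a routing tree, buffer locations and buffer types so that every sink receives its polarity, every stage meets its load, fanout and slew limits, and the total wire and buffer area is minimum.

### A. Previous Work

The related literature falls into three groups.

**Buffering a routed net.** Tellez and Sarrafzadeh [2] and Alpert et al. [1] buffer a given tree optimally under a load bound. Hu et al. [3] minimize buffer cost on a given tree under slew limits, using a library. *Here the tree is chosen together with the buffers.*

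**Simultaneous routing and buffering.** The algorithms of [1] buffer an approximate Steiner tree. Their factors are $2(1+\varepsilon)(1+\frac{1}{C_U/C_b-2})$ for buffers and twice that for inverters. Maßberg and Vygen [4] give constant factors for the related problem of covering sinks by trees of bounded load, which need not be connected to one another. *We know of no earlier approximation scheme for MBRP, even with a tolerance.*

**Geometric approximation schemes.** Arora's method [5] handles one Steiner tree or tour, and it extends to a constant number of balanced tours [6]. An unbounded number of routes through the same region is harder. For capacitated vehicle routing, Das and Mathieu [7] obtain quasi-polynomial time. Sitters [8] obtains time $n^{O(\log\log n)}$ by passing to a problem with many paths between given endpoints and rounding flow values. *We meet a tree version of that problem and solve it in polynomial time by rounding prefix sums of flows.*

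We borrow several further ideas. Shifting is due to Hochbaum and Maass [9], and portals and bottom-up patching are due to Arora [5]. Enumerating configurations under a relaxed capacity follows Hochbaum and Shmoys [10]. Cutting trees into small pieces with at most two boundary vertices is standard; see [11] for its use in routing. Our prefix-sum rounding is akin to linear grouping in bin packing [12].

### B. Our Contributions

- We give an approximation scheme with tolerance $1+\varepsilon$ for minimum-area buffered routing with a bounded library, as defined in Section II (Theorem 1). By the hardness result of [1], the tolerance cannot be removed.
- We show that for each net the tolerance is unnecessary at almost all scalings of the limits (Theorem 2).
- We settle the inverter question of [1] for large nets with negligible inverter capacitance: the best asymptotic factor is 2 (Theorems 3 and 4).

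### C. Organization of the Paper

Section II defines the model, and Section III gives two tools. Section IV states the main theorem and reduces it to squares of constant size, which are solved in Section V. Section VI treats exact limits, and Section VII lists open questions.

## II. PROBLEM FORMULATION

A net has a source $r$ and $n$ sinks in the rectilinear plane. The word *buffer* covers both inverting and non-inverting cells. The source is treated as a buffer of prescribed type with positive output.

- A *buffered routing tree* is a tree rooted at $r$ whose vertices are points of the plane. The sinks are leaves, and some vertices are buffers. Each sink must receive its prescribed polarity. As in [1], buffers may be placed anywhere and wires may overlap.
- A *pin* is a sink or a buffer input.
- The *stage* of a buffer is the maximal subtree rooted at it that has no internal buffers.

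All data are rational, and unit-length wire has capacitance 1. We write:

- $c_v, f_v$ = capacitance and fanout weight of pin $v$; for a buffer input these depend only on the type
- $a_t, C_t, F_t$ = area, load limit and fanout limit of type $t$
- $\rho,\omega$ = resistance and area of unit-length wire
- $w(T)$ = *weight* of a tree $T$, namely its length plus the weights $c_v+f_v$ of its pins
- $L$ = diameter of the net.

**Load and Slew Model**

The load $c(D)$ of a stage $D$ is its length plus its pin capacitances. Its fanout $f(D)$ is the sum of the $f_v$ over its pins. Its delay $d(D)$ is the largest Elmore wire delay
$$\rho\sum_{e\in P} l_e\,(l_e/2+c(D_e))$$
over the paths $P$ from the driver, where $l_e$ is the length of $e$ and $D_e$ is the part of $D$ below $e$.

If the driver has type $t$, the slew is $\lambda_t(c(D),d(D))$, in units of the slew limit. The usual model with fixed input slew [3] has the form $\lambda_t(c,d)=\sqrt{(K_t+R_tc)^2+d^2}$, with a constant absorbed into $\rho$.

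**Constraints**

A stage is *legal* if
$$c(D)\le C_t,\qquad f(D)\le F_t,\qquad \lambda_t(c(D),d(D))\le 1 .$$
It is *$\varepsilon$-legal* if this holds with the right-hand sides multiplied by $1+\varepsilon$. A tree is legal, or $\varepsilon$-legal, if all its stages are.

**Cost Function**

The cost of a tree is the area of its buffers, source included, plus $\omega$ times its length. OPT is the least cost of a legal tree.

**Bounded Libraries**

An instance is *$\kappa$-bounded* if the following conditions hold.

- **(A1)** There are at most $\kappa$ types, $a_t,C_t,F_t\in[1/\kappa,1]$, and $\rho,\omega\in[0,\kappa]$. Each $\lambda_t$ is nondecreasing and $\kappa$-Lipschitz in each argument, and its value can be compared with a rational in polynomial time.
- **(A2)** Every type can legally drive every single pin through a chain of at most $\kappa$ further buffers and no wire. If some type inverts, the chain can be chosen to give either polarity. Otherwise all sinks are positive.
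- **(A3)** Some *standard* type can legally drive each of the following: two standard inputs with no wire; one standard input through a wire of length at most $1/\kappa$; any stage of weight at most $1/\kappa$.

Pin weights may be arbitrarily small, so a stage may have arbitrarily many pins. A legal stage has length at most 1. Hence every legal tree has at least $L/2$ stages, and some dependence of the running time on $L$ is needed just to list the buffers.

MBRP [1] is the case of one type with $a_t=1$, $C_t=C_U$, input capacitance $C_b<C_U/2$, $\omega=0$, and no fanout or slew constraint. After scaling to $C_U=1$, every feasible MBRP instance is 2-bounded. In [1] the polarity of the source is free; we try both choices.

Constants in $O(\cdot)$ depend only on $\kappa$, except in running times, where the accuracy is fixed as well.

## III. CUTTING AND REPAIRING ROUTING TREES

**Lemma 1:** Let $T$ be a rooted tree with pins at leaves, and let $\theta>0$. Let $Z$ consist of the root and a set of pins that includes all pins of weight at least $\theta$. After subdividing edges and adding zero-length edges, $Z$ can be extended, without adding pins, to a set of *joints* that cut $T$ into $O(|Z|+w(T)/\theta)$ edge-disjoint subtrees, called *pieces*. Each piece has a joint at its top and at most one other joint. Its weight is at most $2\theta$, not counting pins in $Z$.

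*Proof:* Make $T$ binary with edges of length at most $\theta$. Going bottom-up, make a vertex a joint if it is in $Z$ or if the weight hanging below it, down to but excluding the next joints, is at least $\theta$. This creates at most $|Z|+w(T)/\theta$ joints. Adding their lowest common ancestors at most doubles the number.

Each joint is the top of at most two pieces. A piece consists of one edge and a part of weight less than $\theta$ below it. It cannot have two lower joints, since their lowest common ancestor would be a joint inside it. ∎

**Lemma 2:** Let $T$ be a tree rooted at a buffer, with prescribed polarities at its pins. (If no type inverts, all polarities are positive.) The wires of $T$ can be replaced by a legal buffered tree of cost $O(1+w(T))$ that lies on $T$ and drives the same pins with these polarities.

If $k$ of the pins are buffer inputs and $0<\delta\le 1/2$, then at cost $O(1+w(T)+\delta k)$ we can also ensure that every new stage has at most $1/\delta$ buffer inputs.

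*Proof:* Apply Lemma 1 with $\theta=1/(2\kappa)$ and the smallest allowed $Z$. There are $O(1+w(T))$ pieces and joints. Lay a chain of standard buffers along an Euler tour of $T$, at spacing at most $1/\kappa$, and feed it from the root using (A2). By (A3), the chain can be tapped anywhere at cost $O(1)$.

Each pin in $Z$ gets a tap and a chain from (A2). Each piece gets, for each polarity among its other pins, a tap, a chain from (A2), and a standard buffer with that output polarity. This buffer drives a copy of the piece carrying only those pins, which is legal by (A3).

For the second statement, first add $\delta$ to the weight of every buffer input in $T$. ∎

We call this operation a *repair*. It leaves the driver and the pins unchanged, so it affects no other stage.

## IV. THE APPROXIMATION SCHEME

**Theorem 1:** Fix $\kappa$ and $\varepsilon>0$. On a $\kappa$-bounded instance, the algorithm in Fig. 1 returns an $\varepsilon$-legal tree of expected cost at most $(1+\varepsilon)\mathrm{OPT}$, in time polynomial in the input size and $L$.

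**Corollary 1:** For inverting or non-inverting MBRP, with arbitrary sink capacitances and any $C_b<C_U/2$, one can find in the same time a tree with all loads at most $(1+\varepsilon)C_U$ and expected cost at most $(1+\varepsilon)\mathrm{OPT}$.

> **Input:** A $\kappa$-bounded instance and $\varepsilon>0$
> **Output:** An $\varepsilon$-legal buffered routing tree
> 1. Build a randomly shifted quadtree whose leaves have side $K$.
> 2. For each leaf and each interface, solve the square problem (Fig. 2).
> 3. Combine the solutions bottom-up, keeping the cheapest for each interface.
>
> Fig. 1. The approximation scheme.

Theorem 1 follows from Lemmas 3 and 4 below. Throughout, $\delta$ is a sufficiently small multiple of $\varepsilon$ such that $K=1/\delta$ is an integer.

### A. Dissecting the Net

Translate the net into $[0,L]^2$. Let $J\ge1$ be least with $2^{J-1}K>L$. Choose $a,b$ independently and uniformly from $\{1,\dots,2^{J-1}K\}$. The root of the quadtree has lower left corner $(-a,-b)$ and side $2^JK$. Its leaves, of side $K$, are the *base squares*. A point *belongs* to the half-open base square that contains it.

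The $i$-th vertical or horizontal grid line has *level* $j$ if $2^j$ is the largest power of 2 dividing $i$. Given $a$ and $b$ modulo $K$, a line that meets $[0,L]^2$ has level at least $j$ with probability $2^{-j}$, for $j<J$.

A line of level $j$ is cut into *walls* of length $2^jK$ by the perpendicular lines of level at least $j$. Every side of a quadtree square lies in a wall or on the outer boundary. We will use the following fact twice.

**(W)** If a line meets the interior of a perpendicular wall, then its own walls end at the meeting point.

Indeed, that line has the smaller level. The *portals* of a wall are $JK+1$ equally spaced points, including its endpoints.

A tree is *dissected* if every buffer is assigned to a base square so that:

- its stage lies in the closed square, and the sinks of the stage belong to that square;
- the source is assigned to the square to which it belongs;
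- if a buffer and its driver have different squares, then these squares share a side, and the buffer is standard and has positive input.

A buffer of the last kind is a *crossing* of the shared side and of the wall containing it.

**Lemma 3:** There is a legal dissected tree of expected cost $(1+O(\delta))\mathrm{OPT}$ in which every wall has at most $3K$ crossings, all at portals.

*Proof:* Take an optimum tree. It has at most $\kappa\,\mathrm{OPT}$ stages. We may assume that it lies in $[0,L]^2$, since projection lengthens no edge. Assign every buffer to the square to which it belongs.

*Creating crossings.* A stage has length at most 1, so it meets a grid line with probability at most $4/K$. If it does, its bounding box meets at most one line of each direction. Choose a point $z$ of the box on all these lines.

For each of the two or four base squares containing $z$, project the stage onto the square, join it to $z$, and keep the pins that belong to the square. Link these squares in a path, starting with the square of the driver, by at most three crossings at $z$. Repair the tree in each square. This costs $O(1)$.

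The result is legal and dissected. Its set $X$ of crossings depends only on $a$ and $b$ modulo $K$, and $\mathbb E|X|=O(\delta\,\mathrm{OPT})$. The added cost is $O(|X|)$. We now condition on these residues.

*Forming clusters.* On each line, start with every crossing as a cluster of its own. Perform rounds $i=0,1,\dots$ up to the level of the line. In round $i$, whenever a dyadic segment of length $2^iK$ has more than $K$ clusters, merge them. Afterwards each wall has at most $K$ clusters.

Let $\mu_i$ be the number of merges in round $i$ if that round is performed. It does not depend on the level of the line. Each merge removes at least $K$ clusters, so $K\sum_i\mu_i$ is at most the number of crossings on the line. The expected total span of the clusters on the line is at most $\sum_i 2^{-i}\mu_i2^iK=K\sum_i\mu_i$.

The expected portal spacing on a line is at most $\sum_{j<J}2^{-j}\cdot 2^j/J=1$. For each cluster, let $I$ be the shortest interval of its wall that contains the cluster and a portal. These intervals have expected total length at most $2|X|$.

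*Patching.* Treat the clusters one at a time. Choose a crossing of the cluster that has least depth in the current tree. Detach all crossings of the cluster from their drivers. In place of the chosen one put a new standard buffer, assigned to the square of its driver. That driver is not below any detached buffer.

The base squares on both sides of the wall along $I$, including those of the crossings, form a ladder. Connect them along both rails, and by a single crossing of the wall at the portal. Direct these connections away from the new buffer. In each square apply Lemma 2 to its part of $I$, taking as pins the outgoing crossings and the detached buffers assigned to it. We obtain a legal dissected tree. The added cost is $O(1)$ per crossing of the cluster and per unit of length of $I$.

Each cluster leaves one crossing on its own wall. By (W), the crossings on its rails lie at endpoints of perpendicular walls, and each endpoint of a wall receives at most $K$ of them. So every wall has at most $3K$ crossings, all at portals. The expected added cost is $O(|X|)$. ∎

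### B. Combining the Squares

An *interface* of a quadtree square lists at most $3K$ directed crossings at portals on each side. Its *roots* are the incoming crossings, together with the source if it belongs to the square. Its *exits* are the outgoing crossings. The interface also assigns each exit to a root.

A *solution* is a forest with one buffered tree at each root. It drives the sinks belonging to the square with their polarities. It also drives each exit from the assigned root, as a standard input of positive polarity. Its cost includes the roots but not the exits. A base square with an interface is a *square problem*.

**Lemma 4:** Suppose that a square problem has a legal solution inside its square, and let $x$ be the least cost of one. Then the algorithm in Fig. 2 returns, in polynomial time, an $O(\delta)$-legal solution of expected cost $(1+O(\delta))x$. On any other square problem it returns an $O(\delta)$-legal solution or nothing.

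*Proof of Theorem 1:* There are $O(L^2+1)$ quadtree squares, each with $(JK)^{O(K)}$ interfaces. For a non-leaf square, try all interfaces of its four children. Keep the combinations that agree on common sides and whose exit-to-root assignments form no cycle. Their solutions unite to a solution for the induced interface, and we keep the cheapest for each interface. The solution at the root with no crossings is the output.

Its cost is at most the total cost returned for the square problems induced by the tree of Lemma 3. By Lemmas 3 and 4, this has expectation $(1+O(\delta))\mathrm{OPT}$. ∎

## V. SOLVING A SQUARE PROBLEM

This section proves Lemma 4. The square $Q$ has constant size, but it may contain $\Theta(n)$ overlapping stages. We describe each stage by one of constantly many templates, route all similar parts of all stages together, and deal the routed parts back to the stages at random. Set
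$$\theta=\delta^3,\qquad \tau=\delta^4,\qquad \gamma=\delta^5 .$$

> **Input:** A square problem
> **Output:** An $O(\delta)$-legal solution, or nothing
> 1. Enumerate one plan for each possible vector of template multiplicities.
> 2. Try to route the tracks of each plan (Lemma 6).
> 3. Among the successful plans, choose one of least nominal cost.
> 4. Assemble its stages at random and repair the bad ones (Lemma 7).
>
> Fig. 2. The algorithm for a base square.

### A. Templates and Plans

The *anchors* are the points of a grid of spacing $\gamma$ in $Q$ and the locations of the roots and exits. A sink is *heavy* if its weight is at least $\tau$, and *light* otherwise. The *class* of a heavy sink consists of its nearest anchor, its polarity, and its capacitance and fanout weight rounded up to multiples of $\gamma$. Ties between anchors are broken by a fixed rule.

A *color* $i$ consists of two anchors $g_i,g_i'$, a polarity, and a vector $x_i=(p_i,l_i,c_i,f_i)$ of nonnegative multiples of $\gamma$ with $p_i\le l_i$ and $l_i+c_i+f_i\le3\tau$.

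A *track* of color $i$ is a tree with two distinguished vertices, possibly equal, located at $g_i$ and $g_i'$. Its pins are light sinks that have the polarity of $i$ and lie within distance $3\tau$ of $g_i$. Its *profile* has four entries: the length of the path between the distinguished vertices, the total length, the total sink capacitance, and the total sink fanout weight.

A *template* consists of:

- a driver type $t$, an output polarity, and a label naming one root of the interface;
- a rooted tree with vertices at anchors and at most $\Lambda/\tau$ edges, called *slots*;
- for each slot, a color whose anchors are its upper and lower ends and whose polarity is the output polarity;
- at each vertex, at most one *symbol*, which is an exit, a class of heavy sinks, or the input of a buffer type.

Symbols must agree with the anchor and the output polarity, and exits must agree with the label. Here $\Lambda$ is a sufficiently large constant depending on $\kappa$.

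A slot $e$ of color $i$ has *nominal* path length $p_e=p_i$, length $l_i$, capacitance $l_i+c_i$, and fanout $f_i$. Let $\bar c$ and $\bar f$ be the total nominal capacitance and fanout, symbols included. Let $\bar c_e$ be the nominal capacitance of $e$ and everything below it, and put
$$\bar d=\max_P\ \rho\sum_{e\in P}p_e\bar c_e ,$$
where $P$ ranges over the paths from the root. We keep only templates with
$$\bar c\le C_t+\Lambda\delta,\qquad \bar f\le F_t+\Lambda\delta,\qquad \lambda_t(\bar c,\bar d)\le1+\Lambda\delta. \tag{1}$$
The nominal cost is $a_t$ plus $\omega$ times the nominal length. The numbers of colors and templates are bounded in terms of $\kappa$ and $\delta$.

A *plan* is a forest of at most $M$ templates, where $M$ is a sufficiently large multiple of $K(n+K)$. Each root of the interface and each buffer-input symbol is linked to exactly one template, of matching type, anchor, polarity and label. Each template is linked in this way exactly once. Each exit occurs once, and each heavy class occurs as often as it has sinks.

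Let $n_i$ be the number of slots of color $i$. The plan is *routable* if one can choose $n_i$ tracks of each color $i$, inside $Q$, so that every light sink is in exactly one track and the profiles of color $i$ sum to at most $n_ix_i$.

Step 1 of Fig. 2 takes polynomial time. Grow a plan from the roots, one template at a time. The vector of template multiplicities determines how many inputs of each kind are still unlinked. A search over these polynomially many vectors therefore finds one plan for each vector that has one. Nominal cost and routability depend only on the vector.

**Lemma 5:** With $x$ as in Lemma 4, some routable plan has nominal cost at most $(1+O(\delta))x$.

*Proof:* Take a legal solution inside $Q$ of cost $x$. It has $O(x)$ stages. Joining all sinks and exits directly to roots and repairing shows that $x=O(K(n+K))$, which justifies the choice of $M$.

If a stage has $k>1/\delta$ buffer inputs other than exits, apply the second part of Lemma 2 to it. There are at most $12/\delta$ exits, so this costs $O(\delta k)$, and $O(\delta x)$ over all stages. Now every stage has $O(1/\delta)$ buffer inputs, exits included, and at most $2/\tau$ heavy sinks.

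Apply Lemma 1 to each stage with threshold $\tau$, letting $Z$ consist of the driver and these pins. There are $O(1/\tau)$ pieces. Move each joint to its nearest anchor by adding at most two wires of length at most $\gamma$ to each piece. Roots and exits stay in place, and a buffer gets the same anchor in both of its stages.

Each piece becomes a track. If it has only one joint, its two distinguished vertices coincide and its slot ends in a new leaf. Rounding its profile up gives its color, since $2\tau+5\gamma\le 3\tau$.

Every nominal sum over the slots and symbols of a stage exceeds the original sum by $O(\gamma/\tau)=O(\delta)$. In the original stage, the capacitance downstream of any point on the path through piece $e$ is at least $\bar c_e-O(\delta)$. Paths have length at most 1, so $\bar d\le d(D)+O(\delta)$.

By (A1), condition (1) holds when $\Lambda$ is large enough. The templates form a routable plan, and the cost has grown by $O(\delta)$ per stage. ∎

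### B. Routing the Tracks

Tracks cannot be merged where they cross a wall, because they will belong to different stages. We therefore record their paths as a flow. Rounding the flow separately at $\Theta(\log n)$ portals would leave $n^{\Theta(\log\log n)}$ possibilities. Rounding its prefix sums leaves polynomially many.

**Lemma 6:** Given a routable plan, one can find in deterministic polynomial time $n_i$ tracks of each color $i$ such that every light sink is in exactly one track and the profiles of color $i$ sum to at most $n_i(x_i+\gamma\mathbf 1)$.

*Proof:* Ignore colors with $n_i=0$, and let $q$ be the number of the others.

*Passing to a grid.* Let $G$ be a grid graph of spacing $h=\gamma/(A(n+1))$, for a large absolute constant $A$. Move sinks and anchors to their nearest vertices, and round sink capacitances and fanout weights up to multiples of $h$.

A track with $k$ sinks may be assumed to have $O(k+1)$ vertices. Embedding all tracks of color $i$ in $G$ therefore increases each profile total by $O(h(n+n_i))\le\gamma n_i/4$. Reconnecting the true sink and anchor locations at the end costs at most another $\gamma n_i/4$.

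*Replacing tracks by a subgraph and a flow.* Consider one color. The union $H$ of its tracks is connected and contains $g_i$, $g_i'$ and the sinks of the color. The distinguished paths add up to an integer flow $\varphi$ that sends $n_i$ units from $g_i$ to $g_i'$. Put
$$|\varphi|=\sum_e|\varphi(e)|,\qquad \|H,\varphi\|=\sum_e\max\{\mathbf 1_H(e),|\varphi(e)|\}.$$
Then $h|\varphi|$ is at most the total path length of the tracks, and $h\|H,\varphi\|$ is at most their total length.

Conversely, take any such connected subgraph $H$ and any such flow $\varphi$, not necessarily supported on $H$. Extract $n_i$ simple paths from $\varphi$. Choose a spanning forest of $H$ in which each component contains exactly one vertex of these paths, and attach each component to a path through that vertex. No forest edge lies on a path. We obtain $n_i$ tracks with total path length at most $h|\varphi|$ and total length at most $h\|H,\varphi\|$.

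It thus suffices to assign the sinks to colors and find a pair $(H,\varphi)$ for each color.

*Simplifying the walls.* Dissect $G$ by a randomly shifted quadtree as in Section IV-A, now down to single vertices, with the lines running between rows and columns. Its depth is $J'=O(\log n)$. Let $m$ be the least power of 2 with $m\ge20qJ'/\gamma$, so $m=O(\log n)$.

A wall of level $j$ is crossed by $s=2^j$ edges $e_1,\dots,e_s$, which we orient alike. Divide them into blocks of $B=\max\{1,s/m\}$ consecutive edges. The *portal edges* are $e_s$ and the first edge of each block.

Replace each non-portal edge of $H$ by a detour along both sides of its wall through the first edge of its block. This adds at most $2s/m$ edges and keeps $H$ connected. By (W), each detour edge parallel to the wall is the first or last edge of its own wall. So the new subgraph uses only portal edges.

For the flow, put
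$$\Phi_j=\sum_{j'\le j}\varphi(e_{j'}),\qquad k=\sum_j|\varphi(e_j)|,\qquad u=\max\{1,\lceil k/m\rceil\}.$$
For $1\le j<s$, let $j^*$ be the last index in the block of $j$, and set
$$\Phi_j'=u\lfloor\Phi_{j^*}/u\rfloor .$$
Send $\Phi_j'-\Phi_j$ units around the face of $G$ between $e_j$ and $e_{j+1}$, in the direction of $e_j$. These circulations preserve flow conservation and turn each prefix sum $\Phi_j$ into $\Phi_j'$. Moreover,
$$\sum_{j<s}|\Phi_j'-\Phi_j|\le(B-1)k+s(u-1)\le 2sk/m. \tag{2}$$

Compute these circulations for all walls from the original flow, and add them all. By (W), the circulations of other walls change the flow across a wall only on its first and last edges. On its other edges the new flow is $\Phi_j'-\Phi_{j-1}'$. This vanishes off the portal edges, is a multiple of $u$, and has total absolute value at most $k+mu\le2mu$. Call a flow pattern on a wall *regular* if it has this form for some positive integer $u$.

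Suppose that $k_H$ edges of the original $H$ cross the wall. A face has four edges, so by (2) the wall increases each of $|\varphi|$ and $\|H,\varphi\|$ by at most $(8k+2k_H)s/m$. The wall crossed by a given edge has expected size $s$ at most $J'$. The expected total increase is therefore at most $10J'\|H,\varphi\|/m$.

We have $h\|H,\varphi\|\le n_i$. Multiply the bound on the increase for color $i$ by $h/n_i$ and sum over the colors. The sum has expectation at most $10qJ'/m\le\gamma/2$. Hence, for some shift, the profile totals of every color $i$ grow by at most $\gamma n_i/2$.

*Dynamic programming.* Try all shifts. For each quadtree square compute the achievable states. A state records, for each color:

- the flow on each side, which must be the restriction of a regular pattern;
- the boundary edges used by $H$, which must be portal edges, and their partition into the components of $H$ inside the square;
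- whether $H$ has a component that does not reach the boundary, which is allowed only if that component is all of $H$;
- the four profile totals inside the square, in units of $h$.

Totals above $n_i(x_i+\frac34\gamma\mathbf 1)$ are discarded. All totals and flow values, and the parameter $u$, are then polynomially bounded.

A regular pattern is determined by $u$, its first and last values, and an integer vector of length at most $m$ and $\ell_1$-norm at most $2m$. There are $2^{O(m)}$ such vectors. Since $G$ is planar, the partitions are non-crossing, so there are $2^{O(m)}$ of them as well. As $m=O(\log n)$ and $q$ is constant, there are polynomially many states.

At a single vertex, enforce flow conservation with the prescribed supplies and demands. Distribute the sinks there among their admissible colors, one sink at a time, keeping all achievable totals. The vertex must lie in $H$ if it carries a sink or an anchor of that color. At a larger square, try all quadruples of child states that agree on the connecting edges, merge their components, and add their totals and the contributions of those edges.

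For some shift the root has a state with no boundary flow, no boundary edges, and every $H$ connected. Convert its pairs $(H,\varphi)$ into tracks and reconnect the true locations. ∎

In Step 2 of Fig. 2, a plan is successful if this procedure returns tracks with the stated bounds.

### C. Assembling the Stages

We use Hoeffding's comparison theorem [13, Theorem 4]. It states that the expectation of a continuous convex function of the sum of a sample from a finite population is no larger without replacement than with replacement.

**Lemma 7:** From a successful plan one can construct an $O(\delta)$-legal solution whose expected cost is at most $1+O(\delta)$ times the nominal cost.

*Proof:* We first make all tracks small. The tracks of color $i$ have total weight at most $4\tau n_i$. In particular, $g_i$ and $g_i'$ are within distance $4\tau$.

Cut each track of weight $W>\theta$ into $O(W/\theta)$ pieces by Lemma 1. Discard the pieces without sinks. Join each other piece to $g_i$ by a wire of length at most $3\tau$ from the location of one of its sinks, and call the result a *chunk*. Replace the track itself by a direct wire from $g_i$ to $g_i'$.

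Now every track and chunk has weight at most $3\theta$. The total path length has not grown. The total length of color $i$ has grown by $O(\tau^2n_i/\theta)=O(\gamma n_i)$.

For each color independently, assign the tracks to the slots by a uniformly random bijection. Hang each chunk from the upper end of an independent, uniformly random slot of its color. Assign the heavy sinks to the symbols of their classes, and attach them by wires of length at most $\gamma$. This gives a solution of the square problem with correct polarities.

The expected profile of the contents of a slot of color $i$ is at most $x_i+O(\gamma)\mathbf 1$. So the expected cost of a stage exceeds its nominal cost by $O(\gamma/\tau)=O(\delta)$.

Fix a stage, and consider the following $O(1/\tau)$ sums:

- its load and its fanout;
- for each slot, the capacitance of that slot and everything below it;
- for each root path of the template, the total path length.

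Each sum has expectation at most its nominal value plus $O(\delta)$, hence $O(1)$. Apart from fixed terms, it consists of independent terms and independent samples without replacement, with every term in $[0,3\theta]$. By Hoeffding's theorem the Chernoff bound applies. The sum therefore exceeds its expectation by $\delta$ with probability at most
$$\exp(-\Omega(\delta^2/\theta))=\exp(-\Omega(1/\delta)).$$
Call the stage *bad* if this happens for any of the sums. A stage is bad with probability $O(\delta^2)$.

Suppose that the stage is not bad. Its load is at most $\bar c+O(\delta)$, and its fanout is at most $\bar f+O(\delta)$. Take a root path $P$ of the template, and let $\hat p_e$ be the actual path length in slot $e$. The delay at the end of $P$ is at most
$$\rho\sum_{e\in P}\hat p_e\,(\bar c_e+O(\delta)).$$
The values $\bar c_e$ are nonincreasing along $P$, and each prefix sum of the $\hat p_e$ exceeds that of the $p_e$ by at most $O(\delta)$. Summation by parts bounds the delay by $\bar d+O(\delta)$. Continuing into a track, a chunk or the wire of a heavy sink adds $O(\theta)$. By (1) and (A1), the stage is $O(\delta)$-legal.

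Repair every bad stage. The weight $W$ of a stage satisfies $\mathbb E W^2=O(1)$, again by Hoeffding's theorem. By Lemma 2 and the Cauchy–Schwarz inequality, the expected repair cost is $O(\delta)$ per stage. Every stage has nominal cost at least $1/\kappa$, which gives the stated bound. ∎

By Lemmas 5 and 6, Step 3 of Fig. 2 selects a plan of nominal cost at most $(1+O(\delta))x$. Lemma 7 now gives Lemma 4, and the proof of Theorem 1 is complete.

## VI. MEETING THE LIMITS EXACTLY

### A. Almost All Limits

For $s\in[1,2]$, let $\mathrm{OPT}(s)$ be the optimum when all load, fanout and slew limits are multiplied by $s$.

**Theorem 2:** Fix $\kappa$ and $\varepsilon\in(0,1]$. There is a randomized algorithm, polynomial in the input size and $L$, that takes a $\kappa$-bounded instance and a rational $s\in[1,2]$ and returns a tree that violates none of the scaled limits. For each instance there is a set of measure at most $\varepsilon$ such that, for every $s$ outside it, the expected cost is at most $(1+\varepsilon)\mathrm{OPT}(s)$. The set is a finite union of intervals.

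*Proof:* After a change of units, every scaled instance is $4\kappa$-bounded. A stage that is legal for $s=2$ has weight at most 4. Repairing all stages therefore gives $\mathrm{OPT}(1)\le\Gamma\,\mathrm{OPT}(2)$, with $\Gamma=O(1)$.

Let $\eta\le\varepsilon/3$ be small and put $s_j=(1+\eta)^j$. For $s\in[s_j,s_{j+1})$ with $j\ge1$, apply Theorem 1 at scale $s_{j-1}$ with accuracy $\eta$. The result is legal at scale $s$. For $s<s_1$, repair any routing tree.

Call an interval $[s_j,s_{j+1})$ exceptional if it is the first or last one meeting $[1,2]$, or if
$$\mathrm{OPT}(s_{j-1})>e^{\varepsilon/3}\,\mathrm{OPT}(s_{j+1}).$$
Since $\mathrm{OPT}(s)$ is nonincreasing, at most $2+(6/\varepsilon)\ln\Gamma$ intervals are exceptional. Each has length at most $2\eta$, so their total length is at most $\varepsilon$ for a suitable $\eta=\Theta(\varepsilon^2)$. On every other interval the expected cost is at most $(1+\eta)e^{\varepsilon/3}\mathrm{OPT}(s)\le(1+\varepsilon)\mathrm{OPT}(s)$. ∎

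### B. Single Inverting Buffer Type

**Theorem 3:** For every fixed $\varepsilon>0$, inverting MBRP has a randomized algorithm, polynomial in the input size and $L$, that keeps all loads at most $C_U$ and has expected cost at most
$$\bigl(2+\varepsilon+O(C_b/C_U)\bigr)\mathrm{OPT}+O(1).$$
The hidden constants are absolute.

*Proof:* Scale to $C_U=1$. Corollary 1 gives a tree with loads at most $1+\eta$ and $N$ stages, where $\mathbb E N\le(1+\eta)\mathrm{OPT}$. Process its stages bottom-up. A stage whose current load is at most 1 is left alone. Otherwise let its load be $1+\xi$.

If $\xi>1/2$, repair the stage at cost $O(\xi)$. If it is the source stage, repair it at cost $O(1+\xi)$.

In the remaining case we split the stage by one step of the greedy rule of [1]. Make it binary, and find a lowest vertex $v$ whose subtree has load above 1. If a branch of $v$ has load at least 1, cut its top edge at a point $z$ with load exactly 1 below it. Otherwise cut off the heavier branch at $z=v$. The part cut off has load in $[1/2,1]$, and the rest has load at most $1/2+\xi\le1$.

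The whole subtree at $z$ had load at least 1, so $z$ is within distance $\xi$ of the driver. Drive the part cut off by a new inverter at $z$, wired to the *input* of the old driver. Polarities are preserved, and the load of the parent stage grows by at most $\xi+C_b$.

Thus each stage contributes at most $\eta+C_b$ of excess load, which moves upward until a repair or an underloaded stage absorbs it. The repaired stages have total excess at most $(\eta+C_b)N$. The final cost is at most $2N+O((\eta+C_b)N)+O(1)$. Take $\eta$ to be a small multiple of $\varepsilon$. ∎

### C. Approximation Complexity for Large Nets

**Theorem 4:** Let $\alpha\in(0,1)$. Unless P = NP, no polynomial-time algorithm for MBRP with an exact load bound guarantees cost at most $(3/2-\alpha)\mathrm{OPT}+n^{1-\alpha}$ for a non-inverting type, or at most $(2-\alpha)\mathrm{OPT}+n^{1-\alpha}$ for an inverting type. This holds even if all pin capacitances are zero and $L=O(n)$. For randomized algorithms and expected cost it holds unless RP = NP.

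*Proof:* As in [1], we reduce from the NP-hard problem [14] of deciding whether a point set $R$ has a rectilinear Steiner tree of length at most $\ell$. We may assume that $R$ has diameter at most $\ell$. Let $k$ be large, and set $C_U=1$ and $\mu=1/(100k^2)$.

A *bar* is a set of sinks. It consists of a copy of $R$ scaled by $\mu/\ell$ and a *tip* at distance $1-\mu$ directly to the left of a leftmost point of the copy. Its *axis* is the unit segment running right from the tip. Every sink of the bar is within $2\mu$ of an end of the axis.

Project any tree spanning the bar onto the half-plane to the right of the chosen leftmost point. This shortens the tree by at least $1-\mu$ and leaves a tree spanning the copy. So one stage can contain a whole bar only in a yes-instance. In a yes-instance, such a stage can be chosen to contain the first $1-\mu$ of the axis.

*Non-inverting type.* Put the source at the origin and single sinks at $(0,i(1+1/k))$ for $0\le i\le k$. Midway between each two consecutive ones, center the axis of a horizontal bar. Any two of these $2k+1$ groups of sinks are more than 1 apart, so no stage serves two groups. A no-instance therefore needs at least $3k+1$ stages. In a yes-instance, $k+1$ stages cover the vertical line and each bar takes one more, for a total of $2k+1$.

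*Inverting type.* Draw a staircase from the source whose steps go alternately right and up and have lengths
$$d_i=\tfrac34-\tfrac{i^2}{8k^2},\qquad 1\le i\le k.$$
Place bar $i$ so that its axis contains step $i$ and has the same midpoint. Horizontal bars are positive and vertical bars are negative. A yes-instance has a solution with $k$ stages, with inverters at the corners.

The ends of axis $i$ and those of axis $i+2$ are at distance at least
$$d_{i+1}+1-\tfrac{d_i+d_{i+2}}2=1+\tfrac1{8k^2}>1+4\mu .$$
Other parallel axes are at least $5/4$ apart, and sinks of opposite polarity never share a stage. So no stage serves two bars, and a no-instance needs at least $2k$ stages.

In both constructions $n\le k(|R|+3)$. A polynomially large $k$ makes $n^{1-\alpha}+2\le\alpha k/2$, and then either guarantee separates yes-instances from no-instances. By Markov's inequality, a guarantee in expectation does so with constant probability and one-sided error. ∎

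For $C_b=0$, Theorems 3 and 4 give matching asymptotic factors for inverters.

## VII. CONCLUSIONS AND FUTURE RESEARCH

With an arbitrarily small margin in the electrical limits, the routing, buffer locations and buffer types of a net can be optimized together to within $1+\varepsilon$ of the least area, for any bounded library. For each net the margin is unnecessary at almost all scalings of the limits. In the worst case it is necessary, even for large nets.

The degree of the running-time polynomial grows very quickly with $1/\varepsilon$, and we have not implemented the scheme. A practical version is the first open question. A second is to remove the bound on the library, or to allow placement blockages and the dependence of output slew on input slew. A third is the best asymptotic factor for non-inverting MBRP with an exact load bound. For $C_b=0$ it lies between $3/2$, by Theorem 4, and 2, by [1].

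## REFERENCES

[1] C. J. Alpert, A. B. Kahng, B. Liu, I. I. Măndoiu, and A. Z. Zelikovsky, "Minimum buffered routing with bounded capacitive load for slew rate and reliability control," *IEEE Trans. Computer-Aided Design*, vol. 22, 2003.

[2] G. E. Tellez and M. Sarrafzadeh, "Minimal buffer insertion in clock trees with skew and slew rate constraints," *IEEE Trans. Computer-Aided Design*, vol. 16, 1997.

[3] S. Hu, C. J. Alpert, J. Hu, S. Karandikar, Z. Li, W. Shi, and C. N. Sze, "Fast algorithms for slew-constrained minimum cost buffering," *IEEE Trans. Computer-Aided Design*, vol. 26, 2007.

[4] J. Maßberg and J. Vygen, "Approximation algorithms for a facility location problem with service capacities," *ACM Trans. Algorithms*, vol. 4, 2008.

[5] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, 1998.

[6] M. Monroe and D. M. Mount, "A PTAS for the min-max Euclidean multiple TSP," arXiv:2112.04325, 2021.

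[7] A. Das and C. Mathieu, "A quasi-polynomial time approximation scheme for Euclidean capacitated vehicle routing," arXiv:0812.1595, 2008.

[8] R. Sitters, "An $n^{O(\log\log n)}$ time approximation scheme for capacitated VRP in the Euclidean plane," arXiv:2507.15549, 2025.

[9] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[10] D. S. Hochbaum and D. B. Shmoys, "Using dual approximation algorithms for scheduling problems: Theoretical and practical results," *J. ACM*, vol. 34, 1987.

[11] A. Becker and A. Paul, "A framework for vehicle routing approximation schemes in trees," in *Proc. WADS*, 2019.

[12] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica*, vol. 1, 1981.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

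[14] M. R. Garey and D. S. Johnson, "The rectilinear Steiner tree problem is NP-complete," *SIAM J. Appl. Math.*, vol. 32, 1977.
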